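# Mixed-Integer Semidefinite Relaxation of Joint Admission Control and Beamforming: The Asymptotically Sharp Approximation Constant

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the power lost when a beamformer is extracted from the mixed-integer semidefinite relaxation (SDR) of the joint admission control and multicast beamforming (JABF) problem, in which $Q$ out of $M$ users must be served. Ni and So showed that Gaussian randomization loses a factor of at most $8M$ with probability at least $1/6$. We show that the correct factor is asymptotically $c_\star Q$, where $c_\star=3\sqrt3/(4\pi)\approx0.4135$. Specifically, for every $\epsilon>0$ and all sufficiently large $Q$, the same procedure loses a factor of at most $(c_\star+\epsilon)Q$ with probability at least a positive constant that depends only on $\epsilon$. This holds for any number of antennas and for channel matrices of any rank. Next, we show that no procedure that keeps the users selected by the relaxation can attain a smaller constant, even with two antennas. These results also determine the asymptotic constant in the complex SDR bound of Luo, Sidiropoulos, Tseng, and Zhang. Lastly, for rank-one channel matrices and every $Q$, we give a deterministic extraction procedure that uses polynomially many arithmetic operations and loses a factor of at most $Q/2+1$.**

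***Index Terms*—admission control, multicast beamforming, semidefinite relaxation, approximation bound, complex plank theorem, hexagonal covering.**

## I. Introduction

In multicast beamforming, a multi-antenna transmitter sends one message to several users and seeks the least power that meets their quality-of-service (QoS) targets [1]. If only $Q$ of the $M$ users have to be served, then the transmitter must also choose whom to admit. This is the joint admission control and beamforming (JABF) problem. Xu et al. [2] relaxed both its binary and its continuous variables and obtained an approximation accuracy of $\mathcal O(Q(M-Q+1))$. Ni and So [3] applied semidefinite relaxation (SDR) to the continuous variables only. They gave a finitely convergent algorithm for the resulting mixed-integer program and showed that Gaussian randomization then has accuracy $8M$ with probability at least $1/6$.

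The constant $8$ comes from Luo et al. [4], who bounded the SDR gap of the complex problem with $Q$ constraints by $8Q$. They also showed that the gap can grow linearly in $Q$, but their two constants do not match. The same upper bound is the benchmark in later work that avoids the loss by changing the transmit scheme [5]. For rank-one channel matrices, a better baseline follows at once from Ball's complex plank theorem [6]. It states that for unit vectors $u_1,\ldots,u_Q$, some unit vector $x$ has $|u_i^Hx|^2\ge1/Q$ for all $i$. Applied to the channels multiplied by the square root of the SDR solution, it bounds the gap by $Q$. To our knowledge, the true constant has not been determined.

In this paper, we show that the asymptotic constant is
$$c_\star=\frac1{2\theta}=\frac{3\sqrt3}{4\pi},\qquad\text{where }\ \theta=\frac{2\pi}{3\sqrt3}\approx1.2092$$
is the density of the thinnest covering of the plane by equal discs. For large $Q$, the randomization procedure of [3] comes within $\epsilon$ of this constant after a number of trials that depends only on $\epsilon$ and the desired confidence. Our proof uses compactness, so neither that number nor the threshold on $Q$ is explicit. We therefore also give a deterministic procedure with the explicit accuracy $Q/2+1$, valid for every $Q$ in the rank-one model of [3].

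The lower bound refines the two-dimensional example of [4]. The main work is to show that additional antennas cannot produce an asymptotically worse instance. For this we combine the maximum-principle proof of Ball's theorem, due to Ortega-Moreno [7] and extended by Glazyrin et al. [8], with Kershner's covering theorem [9]. We also use the matrix scaling of Tyler [10] and Forster [11] in a regularized form (cf. [12]), the Alexandrov–Bakelman–Pucci contact-set argument [13, Sec. 9.1], and Gaussian rank reduction as in [14].

We write $[M]=\{1,\ldots,M\}$ and $A\bullet B=\operatorname{tr}(AB)$. We denote the Euclidean and Frobenius norms by $\|\cdot\|$, the Hermitian positive semidefinite $n\times n$ matrices by $\mathbb H^n_+$, the circularly symmetric complex Gaussian distribution by $\mathcal{CN}(0,W)$, and Lebesgue measure by $\operatorname{vol}$. All subspaces are complex. For a measure $m$ on a unit sphere and a subspace $E$, $m(E)$ is the mass of the unit vectors in $E$.

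## II. System Model and Problem Formulation

The transmitter has $n$ antennas and uses a beamformer $w\in\mathbb C^n$. After normalization by the noise power and the QoS target, user $i$ is served if $w^HH_iw\ge1$, where $H_i\in\mathbb H^n_+$ is nonzero. The model of [3] is the rank-one case $H_i=h_ih_i^H$. For $1\le Q\le M$, the problem is
$$\begin{aligned}v^*_{\rm JABF}=\min_{w\in\mathbb C^n,\ \beta\in\{0,1\}^M}\ &\|w\|^2\qquad\qquad\text{(JABF)}\\ \text{s.t. }\ &w^HH_iw\ge\beta_i\ \text{ for }i\in[M],\quad \textstyle\sum_i\beta_i\ge Q,\end{aligned}$$
and its mixed-integer SDR is
$$\begin{aligned}v^*_{\rm MISDR}=\min_{W\in\mathbb H^n_+,\ \beta\in\{0,1\}^M}\ &\operatorname{tr}W\qquad\qquad\text{(MISDR)}\\ \text{s.t. }\ &H_i\bullet W\ge\beta_i\ \text{ for }i\in[M],\quad \textstyle\sum_i\beta_i\ge Q.\end{aligned}$$
Clearly, $v^*_{\rm MISDR}\le v^*_{\rm JABF}$. When $Q=M$, these are the problem and the relaxation studied in [4].

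Let $(W^*,\beta^*)$ be optimal for (MISDR). Dropping surplus users preserves optimality. Hence, after relabeling, we assume that $\beta_i^*=1$ exactly when $i\in[Q]$. Any $\xi$ with $\xi^HH_i\xi>0$ for all $i\in[Q]$ can be scaled to a feasible solution $(\hat w,\beta^*)$ of (JABF):
$$\hat w=\frac{\xi}{\min_{i\in[Q]}(\xi^HH_i\xi)^{1/2}},\qquad v(\hat w,\beta^*)=\frac{\|\xi\|^2}{\min_{i\in[Q]}\xi^HH_i\xi}.\tag{1}$$

## III. JABF Solution Extraction and Sharp Approximation Accuracy

### A. Gaussian Randomization

We first consider the procedure of [3], without modification.

> **Algorithm 1** Gaussian Randomization [3]
>
> 1. Draw $\xi\sim\mathcal{CN}(0,W^*)$.
> 2. Return $(\hat w,\beta^*)$ as in (1).

**Theorem 1** (Approximation Accuracy of Algorithm 1)**.** *For every $\epsilon>0$, there exist $p_\epsilon>0$ and $Q_\epsilon$, depending only on $\epsilon$, such that the following holds. For all $n$, all $M\ge Q\ge Q_\epsilon$, and all nonzero $H_1,\ldots,H_M\in\mathbb H^n_+$, the output of Algorithm 1 satisfies*
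$$v(\hat w,\beta^*)\le\Big(\frac{3\sqrt3}{4\pi}+\epsilon\Big)Q\cdot v^*_{\rm MISDR}\le\Big(\frac{3\sqrt3}{4\pi}+\epsilon\Big)Q\cdot v^*_{\rm JABF}$$
*with probability at least $p_\epsilon$.*

Consequently, the best of $\lceil p_\epsilon^{-1}\log(1/\delta)\rceil$ independent trials meets the bound with probability at least $1-\delta$. This number of trials does not grow with $n$, $M$, or $Q$. We prove Theorem 1 in Section IV.

### B. A Matching Lower Bound

**Theorem 2** (Optimality of the Constant)**.** *As $Q\to\infty$, there are instances with $n=2$ and rank-one channel matrices of each of the following kinds:*

(a) *$M=Q$ and $v^*_{\rm JABF}\ge(c_\star-o(1))Q\cdot v^*_{\rm MISDR}$.*

(b) *$M=2Q$, the vector $\beta^*$ is unique, and every feasible solution $(w,\beta^*)$ of* (JABF) *has $\|w\|^2\ge(c_\star-o(1))Q\cdot v^*_{\rm JABF}$.*

*Proof.* The unit sphere in $\mathbb R^3$ can be covered by $Q$ equal caps, each having a fraction $s_Q=(\theta+o(1))/Q$ of its area. To see this, cut the sphere into finitely many small spherical polygons, each of which has a planar chart with distortion as close to $1$ as desired. Then cover each polygon by the hexagonal pattern, which has density $\theta$. The polygon boundaries account for only $o(Q)$ caps.

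The Bloch map $b$ sends the unit vectors of $\mathbb C^2$ onto this sphere and satisfies $|h^Hw|^2=(1+b(h)^Tb(w))/2$. Thus $|h^Hw|^2\le s$ exactly when $b(w)$ lies in the cap of area fraction $s$ centered at $-b(h)$. Choose unit vectors $h_1,\ldots,h_Q$ such that the points $-b(h_i)$ are the centers of the covering. Every $w$ that serves these users has $\|w\|^2\ge1/s_Q$. On the other hand, $W=I_2$ is feasible for the relaxation and has trace $2$. This proves (a).

For (b), add $Q$ users with the common channel $(2+1/Q)^{-1/2}(1,0)^T$. Admitting any of them forces $\operatorname{tr}W\ge2+1/Q$, so $\beta^*$ selects exactly the original users. Serving the new users instead shows that $v^*_{\rm JABF}\le2+1/Q$. ∎

**Corollary 1.** *The supremum of $v^*_{\rm JABF}/v^*_{\rm MISDR}$ over all instances with a given $Q$ is $(c_\star+o(1))Q$. The same is true if we restrict to $M=Q$, to rank-one channel matrices, or to both.*

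### C. A Deterministic Procedure for Every $Q$

Both of our upper bounds use the *fourth* root of the relaxed solution as a change of variables. The reason is the following inequality.

**Lemma 1.** *If $B\succeq0$, $\|x\|=1$, and $P$ is an orthogonal projector, then*
$$(x^HBx)(B\bullet P)\le\tfrac14\|B\|^2\,(1+\operatorname{rank}P+2x^HPx).$$

*Proof.* The left-hand side is at most $\frac14(B\bullet(xx^H+P))^2\le\frac14\|B\|^2\|xx^H+P\|^2$. ∎

Suppose that $H_i=h_ih_i^H$. Set $B=(W^*)^{1/2}$, $u_i=B^{1/2}h_i/\|B^{1/2}h_i\|$, and $\xi=B^{1/2}x$. For $i\in[Q]$ we have $h_i^HW^*h_i\ge1$, so Lemma 1 with $P=u_iu_i^H$ gives
$$\frac{\|\xi\|^2}{|h_i^H\xi|^2}\le\frac{(x^HBx)(u_i^HBu_i)}{|u_i^Hx|^2}\le\frac{v^*_{\rm MISDR}}2\Big(1+\frac{\|x\|^2}{|u_i^Hx|^2}\Big).\tag{2}$$
It remains to find an $x$ that nearly satisfies Ball's theorem. Algorithm 2 does so by turning the argument of [7] into a local search.

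> **Algorithm 2** Deterministic Extraction
>
> 1. Set $x\leftarrow0$. For $j=1,\ldots,Q$, set $x\leftarrow x+3^{-j}\omega_ju_j$, where $|\omega_j|=1$ and $u_j^Hx=\omega_j|u_j^Hx|$. Rescale so that $\|x\|^2=Q$.
> 2. **While** some $i\in[Q]$ has $|u_i^Hx|^2<Q/(Q+1)$, form the points $x+(\omega-u_i^Hx)u_i$, where $\omega$ ranges over the roots of unity of order dividing $L=64(Q+1)^3$. Replace $x$ by the one that maximizes $\prod_{j\in[Q]}|u_j^Hx|$, and rescale so that $\|x\|^2=Q$.
> 3. Set $\xi=B^{1/2}x$ and return $(\hat w,\beta^*)$ as in (1).

**Theorem 3** (Approximation Accuracy of Algorithm 2)**.** *Suppose that all $H_i$ have rank one. For every $Q$, Algorithm 2 stops after $\mathcal O(Q^4)$ iterations, each using polynomially many arithmetic operations, and its output satisfies $v(\hat w,\beta^*)\le(Q/2+1)\,v^*_{\rm MISDR}$.*

*Proof.* At termination $\|x\|^2/|u_i^Hx|^2\le Q+1$ for all $i\in[Q]$, so the accuracy follows from (2).

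To count iterations, let $\Phi(x)=\sum_{j\in[Q]}\log|u_j^Hx|^2-\|x\|^2$. On each ray, $\Phi$ is largest when $\|x\|^2=Q$. In particular, $\Phi\le Q\log Q-Q$. Before the rescaling in Step 1, we have $|u_j^Hx|\ge3^{-j}/2$ and $\|x\|\le1/2$. Hence Step 2 starts within $Q(Q+1)\log3$ of this upper bound.

Consider an iteration, and put $s_0=u_i^Hx$ and $\delta=1/(Q+1)$. On the line $x+(s-s_0)u_i$, we have
$$\Phi=\log|s|^2-|s|^2+\log|f(s)|^2+\text{constant},$$
where $f$ is a polynomial of degree less than $Q$. Since $|s_0|^2<1-\delta$, moving to $|s|=1$ increases $\log|s|^2-|s|^2$ by at least $\delta^2/2$. By the maximum modulus principle and Bernstein's inequality $\max_{|s|=1}|f'|\le Q\max_{|s|=1}|f|$, some candidate $\omega$ has $|f(\omega)|\ge(1-\pi Q/L)|f(s_0)|$. For this candidate, $\log|f|^2$ decreases by at most $4\pi Q/L\le\delta^2/4$. All candidates have the same norm, so the iteration increases $\Phi$ by at least $\delta^2/4$. ∎

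## IV. Proof of Theorem 1

Inequality (2) accounts for the factor $1/2$ in $c_\star$, and we now have to gain the factor $\theta$. Each user excludes a thin tube around a complex hyperplane. We find a point near which the tubes with normals in any $j$-dimensional subspace have total density less than $\theta(j+1)/2$. A weighted plank argument succeeds whenever these densities are less than $j$. Since $\theta<4/3$, only $j=1$ can violate this condition. That case concerns parallel tubes, whose cross-sections are equal discs, and is settled by Kershner's theorem.

### A. Preliminaries

The *Levi matrix* $\mathcal Lf$ of a real function $f$ on $\mathbb C^k$ is defined by $d^H\mathcal Lf(x)d=\partial_\zeta\partial_{\bar\zeta}f(x+\zeta d)|_{\zeta=0}$, in the sense of distributions if necessary. Thus $\mathcal L(x^HAx)=A$ and $\Delta f=4\operatorname{tr}\mathcal Lf$. The function $f$ is pluriharmonic if $\mathcal Lf=0$. By a *potential* on an open set, we mean a finite sum
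$$F(y)=\sum_i\rho_i\log|u_i^Hy+c_i|^2+g(y),\tag{3}$$
where $\rho_i>0$, $c_i\in\mathbb C$, and $g$ is pluriharmonic. On every complex line, $F$ is subharmonic or identically $-\infty$.

The first lemma is an affine form of the argument in [7], [8].

**Lemma 2.** *Let $F$ be a potential on $O$ and let $A\succ0$. Suppose that $F(y)-y^HA^{-1}y$ attains a finite maximum over $O$ at $y_0$. If $O$ contains the closed ball of radius $2\sqrt{\rho_i\lambda_{\max}(A)}$ about $y_0$, then $|u_i^Hy_0+c_i|^2\ge\rho_i\,u_i^HAu_i$.*

*Proof.* Put $\ell=u_i^HAu_i$ and $s_0=u_i^Hy_0+c_i$, and suppose that $|s_0|^2<\rho_i\ell$. The points $y_0+(s-s_0)Au_i/\ell$ with $|s|^2\le\rho_i\ell$ lie in $O$. On this disc, the objective equals $\rho_i\log|s|^2-|s|^2/\ell$ plus a subharmonic function of $s$. The first part is strictly larger on the boundary circle than at $s_0$. By the maximum principle, the second part is at least as large at some boundary point as at $s_0$. This contradicts maximality. ∎

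The second lemma is a regularized form of Tyler's scaling [10]–[12].

**Lemma 3.** *Let $m$ be a finite Borel measure on the unit sphere of $\mathbb C^d$ such that $m(E)<\dim E$ for every nonzero subspace $E$. Then some $A\succ0$ satisfies*
$$\int\frac{uu^H}{u^HAu}\,dm(u)=A^{-1}-I.$$

*Proof.* This is the stationarity condition for
$$\Psi(A)=\int\log(u^HAu)\,dm-\log\det A+\operatorname{tr}A,$$
so it suffices to show that $\Psi$ attains its minimum on $A\succ0$.

There exist $\delta,\gamma\in(0,1)$ such that $m\{u:\operatorname{dist}(u,E)\le\delta\}\le(1-\gamma)\dim E$ for all $E$. Otherwise, letting $\delta,\gamma\to0$ and taking a convergent sequence of violating subspaces would give a nonzero $E$ with $m(E)\ge\dim E$.

Let $\alpha_1\le\cdots\le\alpha_d$ be the eigenvalues of $A$, and let $E_j$ be the span of the first $j$ eigenvectors. Let $j(u)\ge1$ be the least $j$ with $\operatorname{dist}(u,E_j)\le\delta$. Then $u^HAu\ge\delta^2\alpha_{j(u)}$ and $m\{u:j(u)\le j\}\le(1-\gamma)j$. The numbers $l_j=\min\{\log\alpha_j,0\}$ are nonpositive and nondecreasing, so summation by parts gives $\int l_{j(u)}\,dm\ge(1-\gamma)\sum_jl_j$. Therefore,
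$$\Psi(A)\ge m(\mathbb C^d)\log\delta^2+\sum_j\big((1-\gamma)l_j-\log\alpha_j+\alpha_j\big).$$
Each summand is positive and tends to infinity as $\alpha_j\to0$ or $\alpha_j\to\infty$. Hence the minimum is attained. ∎

Kershner's theorem [9] states, in particular, that the least number of discs of radius $b$ needed to cover a disc of radius $r$ is $(\theta+o(1))r^2/b^2$ as $r/b\to\infty$. We use it in the following form.

**Lemma 4.** *Let $s,b>0$ satisfy $sb^2<\theta$. There exist $R_1,C>0$ with the following property. Suppose that, near the disc $|\zeta|\le R_1$, the function $f$ is a finite sum $\sum_i\log|\zeta-\zeta_i|^2$ plus a subharmonic function, with $f(0)=0$ and $f(\zeta)\le s|\zeta|^2$. Then some $\zeta_0$ in this disc satisfies $f(\zeta_0)\ge-C$ and $|\zeta_0-\zeta_i|\ge b$ for all $i$.*

*Proof.* Choose $s'>s$ and $b'>b$ with $s'b'^2<\theta$. By Kershner's theorem, there is an $r_0$ such that for $r\ge r_0$, covering a disc of radius $r-b'$ takes at least $s'r^2$ discs of radius $b'$. Fix $R'$ with $s'(R'^2-r_0^2)>sR'^2$.

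Let $N(r)$ count the $\zeta_i$ with $|\zeta_i|\le r$. Jensen's formula gives
$$2\int_0^{R'}\frac{N(r)}r\,dr\le sR'^2.$$
If the discs of radius $b'$ about the $\zeta_i$ covered $\{|\zeta|\le R'\}$, then $N(r)\ge s'r^2$ for $r_0\le r\le R'$, contrary to the choice of $R'$. Hence some $\zeta'$ with $|\zeta'|\le R'$ is at distance more than $b'$ from every $\zeta_i$.

Put $R_1=R'+b'$. On $\{|\zeta|\le R_1\}$, the function $sR_1^2-f$ is nonnegative, and its mean is at most $sR_1^2$ by subharmonicity. It is therefore at most $C=sR_1^4/(b'-b)^2$ at some point $\zeta_0$ within distance $b'-b$ of $\zeta'$. ∎

The last lemma is the standard contact-set estimate; cf. [13, Sec. 9.1].

**Lemma 5.** *Let $\psi$ be a continuous map from the closed unit ball of $\mathbb C^k$ to $[-\infty,\infty)$. Suppose that $\psi$ is smooth with $\Delta\psi\ge-L$ wherever it is finite, where $L>0$. Suppose also that its maximum is finite and exceeds its supremum on $\{1/2\le\|y\|\le1\}$ by at least $\gamma>0$. Let $\Gamma$ be the set of $y_0$ with $\|y_0\|<1/2$ and $\psi(y_0)$ finite such that*
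$$\psi(y)\le\psi(y_0)+\nabla\psi(y_0)\cdot(y-y_0)\quad\text{whenever }\|y\|\le1,$$
*where $\nabla$ is the real gradient. Then $\operatorname{vol}\Gamma\ge c(k,\gamma,L)>0$.*

*Proof.* For every $q\in\mathbb R^{2k}$ with $\|q\|<\gamma/2$, a maximizer of $\psi(y)-q\cdot y$ belongs to $\Gamma$ and satisfies $\nabla\psi=q$. Thus $\nabla\psi(\Gamma)$ contains a ball of radius $\gamma/2$. On $\Gamma$, the real Hessian is negative semidefinite with trace at least $-L$, so its determinant has modulus at most $L^{2k}$. The area formula gives the claim. ∎

### B. Escaping the Tubes Locally

Let $S$ be the unit sphere of $\mathbb C^k$, where $k\ge2$. In the next proposition, $\nu$ represents the local density of hyperplanes with each normal, and $a(u)$ is the squared radius of a tube with normal $u$.

**Proposition 1.** *Let $\nu$ be a finite Borel measure on $S$. Let $a:S\to(0,\infty)$ be continuous, with $a(\omega u)=a(u)$ for $|\omega|=1$. Suppose that for some $t<\theta$,*
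$$\int_{E\cap S}a\,d\nu\le t\,\frac{\dim E+1}2\quad\text{for every nonzero subspace }E.\tag{4}$$
*Then there exist a continuous $\rho:S\to(0,\infty)$, a matrix $\Omega\succ\int\rho(u)uu^H\,d\nu$, and $R>0$ with the following property. If $F$ is a potential* (3) *on $\{\|y\|<R\}$ with*
$$u_i\in S,\qquad\rho_i=\rho(u_i),\qquad F(0)=0,\qquad F(y)\le y^H\Omega y,$$
*then some $y$ with $\|y\|<R$ satisfies $|u_i^Hy+c_i|^2\ge a(u_i)$ for all $i$.*

*Proof.* Let $dm=a\,d\nu$, and recall that $t<\theta<4/3$.

*Case 1: every one-dimensional subspace has $m$-mass less than $1$.* For $j\ge2$ we have $t(j+1)/2<j$, so Lemma 3 applies to $m$ and gives a matrix $A$. Take $\rho(u)=a(u)/(u^HAu)$ and $\Omega=A^{-1}$. If $R$ is large, Lemma 2 shows that $y=0$ has the required property.

*Case 2: $m(\mathbb Ce)\ge1$ for some $e\in S$.* Put $\nu_0=\nu(\mathbb Ce)$. By (4), $a(e)\nu_0<\theta$. Choose $s>\nu_0$ and $b>\sqrt{a(e)}$ with $sb^2<\theta$, and take $R_1,C$ from Lemma 4. Put $C_1=\sqrt{2(C+sR_1^2)}$, and fix $\eta>0$ with $b-\eta C_1>\sqrt{a(e)}$.

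Write $u=(u^0,u')$ according to the decomposition $\mathbb Ce\oplus e^\perp$. Restrict $m$ to $\{u'\ne0\}$ and push it forward by $u\mapsto u'/\|u'\|$. A subspace $E'\subset e^\perp$ of dimension $j\ge1$ receives mass
$$m(E'+\mathbb Ce)-m(\mathbb Ce)\le t(j+2)/2-1<j.$$
Hence Lemma 3 gives a matrix $A\succ0$ on $e^\perp$ with
$$\int_{u'\ne0}a(u)\frac{u'u'^H}{u'^HAu'}\,d\nu=A^{-1}-I.$$

For $\delta\in(0,1)$, let $K=\eta^2/\delta^2$ and $\chi(r)=\max\{0,\min\{1,2-r\}\}$. Define
$$\rho(u)=K\chi\Big(\frac{\|u'\|}\delta\Big)+\min\Big\{1,\frac{\|u'\|}\delta\Big\}^4\frac{a(u)}{u'^HAu'},$$
where the second term is $0$ when $u'=0$. This function is continuous and positive. With $J=\operatorname{diag}(K^{-1/2},I)$, we claim that
$$J\Big(\int\rho(u)uu^H\,d\nu\Big)J\to\operatorname{diag}(\nu_0,\ A^{-1}-I)\quad\text{as }\delta\to0.\tag{5}$$
Indeed, the first term of $\rho$ contributes $\chi$ times the outer product of $(u^0,\sqrt Ku')$ with itself. This is bounded uniformly in $\delta$, because $\sqrt K\|u'\|\le2\eta$ on the support of $\chi$. It tends to $\operatorname{diag}(1,0)$ if $u'=0$, and to zero otherwise. The second term of $\rho$ is at most a constant times $\min\{\delta^{-2},\|u'\|^{-2}\}$, so its contribution is also uniformly bounded. For $u'\ne0$, that contribution tends to $\operatorname{diag}(0,\,a(u)u'u'^H/(u'^HAu'))$. Dominated convergence proves (5).

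We can therefore fix $\delta$ so small that
$$\Omega:=\operatorname{diag}(Ks,\ A^{-1}-I/2)\succ\int\rho(u)uu^H\,d\nu$$
and, by the continuity of $a$,
$$\sqrt{1-\delta^2}\,b-\eta C_1\ge\sqrt{a(u)}\quad\text{whenever }\|u'\|\le\delta.\tag{6}$$
Take $R>R_1+\sqrt KC_1+2\sqrt{\lambda_{\max}(A)\max\rho}$.

Now let $F$ be as in the statement. Call $i$ *near* if $\|u_i'\|\le\delta$. For near $i$, we have $\rho(u_i)\ge K$ and $u_i^H(\zeta e)+c_i=\overline{u_i^0}(\zeta-\zeta_i)$ for some $\zeta_i$. Lemma 4, applied to $f(\zeta)=F(\zeta e)/K$, gives a point $\zeta_0$ with
$$|\zeta_0|\le R_1,\qquad F(\zeta_0e)\ge-KC,\qquad|\zeta_0-\zeta_i|\ge b\ \text{ for all near }i.$$

Next, consider $F(\zeta_0e+y')-y'^HA^{-1}y'$ as a function of $y'\in e^\perp$. It is at least $-KC$ at $y'=0$ and at most $KsR_1^2-\|y'\|^2/2$ throughout its domain. Hence it has a maximizer $y'$ with $\|y'\|\le\sqrt KC_1$. Put $y=\zeta_0e+y'$.

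If $i$ is not near, then Lemma 2 on $e^\perp$ gives
$$|u_i^Hy+c_i|^2\ge\rho(u_i)\,u_i'^HAu_i'\ge a(u_i).$$
If $i$ is near, then $\delta\sqrt K=\eta$ and (6) give
$$|u_i^Hy+c_i|\ge\sqrt{1-\delta^2}\,b-\delta\sqrt KC_1\ge\sqrt{a(u_i)}.\qquad∎$$

### C. A Volume Bound in Fixed Dimension

**Proposition 2.** *Fix $k\ge2$, $\lambda>0$, and $0<\kappa<2\theta$. There exist $p_0>0$ and $N_0$ such that, for all $N\ge N_0$, all $u_1,\ldots,u_N\in S$, and all $B\succeq\lambda I_k$ with $\|B\|\le1$, the set*
$$G=\Big\{x:\ \|x\|\le2,\ \ |u_i^Hx|^2\ge\frac\kappa N(x^HBx)(u_i^HBu_i)\ \text{ for all }i\in[N]\Big\}$$
*has volume at least $p_0$.*

*Proof.* Suppose not. Then there is a sequence of instances with $N\to\infty$ whose sets $G_N$ satisfy $\operatorname{vol}G_N\to0$. Passing to a subsequence, we may assume that their matrices $B_N$ converge to some $B\succ0$ and that $\mu_N=N^{-1}\sum_i\delta_{u_i}$ converges weakly to a probability measure $\mu$ on $S$. Fix $\kappa'>\kappa$ and $\gamma\in(0,1)$ such that $t:=\kappa'(1+\gamma)^3/2<\theta$.

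*Step 1: local densities.* For $f\in C(S)$, define a Radon measure $T_f^\mu$ on $\mathbb C^k$ by
$$\int\varphi\,dT_f^\mu=\pi\int_Sf(u)\Big(\int_{u^\perp}\varphi\Big)d\mu(u),\qquad\varphi\in C_c(\mathbb C^k),$$
where the inner integral uses $(2k-2)$-dimensional volume. Since $\partial_\zeta\partial_{\bar\zeta}\log|\zeta|^2=\pi\delta_0$, we have, entry by entry,
$$\mathcal L\int_Sf(u)\log|u^Hx|^2\,d\mu(u)=T^\mu_{fuu^H}.\tag{7}$$

For almost every $x_0$, there is a finite measure $\nu=\nu_{x_0}$ on $S$ such that
$$\lim_{r\to0}r^{-2k}\int\varphi\Big(\frac{x-x_0}r\Big)dT_f^\mu(x)=\int_Sf\,d\nu\cdot\int_{\mathbb C^k}\varphi\tag{8}$$
for all $f\in C(S)$ and $\varphi\in C_c(\mathbb C^k)$. To see this, apply the Lebesgue differentiation theorem for measures to a countable dense set of functions $f$ containing $1$. The bound $|T_f^\mu|\le\|f\|_\infty T_1^\mu$ extends the convergence to every $f$. The limiting density is a positive linear functional of $f$, which defines $\nu$.

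If the support of $f$ avoids $x_0^\perp$, then $T_f^\mu$ vanishes near $x_0$. Hence $\nu$ is supported in $x_0^\perp$.

*Step 2: choice of $x_0$.* The function $U(x)=\int\log|u^Hx|^2\,d\mu(u)$ is subharmonic and satisfies $U(cx)=U(x)+\log|c|^2$. Thus $U(x)-\|x\|^2$ attains a finite maximum $U_*$ at a unit vector $x_*$. Let $U_r$ be the convolution of $U$ with a standard radial mollifier of radius $r$. Then
$$U(x)\le U_r(x)\le U_*+\|x\|^2+r^2.$$

For $r^2\le\gamma^3/8$, apply Lemma 5 to
$$\psi(y)=U_r(x)-\|x\|^2-\gamma\|x-x_*\|^2,\qquad x=x_*+\gamma y.$$
Here $\psi(0)\ge U_*$, $\psi\le U_*-\gamma^3/8$ when $\|y\|\ge1/2$, and $\Delta\psi\ge-8k$. At contact points, $\mathcal L\psi\preceq0$. It follows that the set
$$\{x:\ \|x-x_*\|\le\gamma/2,\ \ \mathcal LU_r(x)\preceq(1+\gamma)I\}$$
has volume bounded below by a positive constant independent of $r$.

The points that lie in infinitely many of these sets, as $r$ runs through the reciprocals of the integers, therefore form a set of positive volume. Choose such a point $x_0$ at which (8) holds. By (7) and (8), $\mathcal LU_r(x_0)\to\int uu^H\,d\nu$. Hence
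$$\int uu^H\,d\nu\preceq(1+\gamma)I.$$

Set $a(u)=\kappa'(x_0^HBx_0)(u^HBu)>0$. Given a subspace $E$, let $P$ be the orthogonal projector onto $E\cap x_0^\perp$. Then
$$\int_{E\cap S}u^HBu\,d\nu\le\int_Su^HPBPu\,d\nu\le(1+\gamma)\,B\bullet P.$$
Since $Px_0=0$ and $\|x_0\|\le1+\gamma$, Lemma 1 now gives (4). Take $\rho,\Omega,R$ from Proposition 1. Put $D=\int\rho(u)uu^H\,d\nu$, and fix $\tau>0$ with $D+\tau I\preceq\Omega$.

*Step 3: magnification at $x_0$.* For fixed $r$, $f$, and $\varphi$, the integral on the left of (8) is weakly continuous in $\mu$. By a diagonal argument, we may pass to a subsequence and let $r=r_N\to0$ so slowly that:

- (i) $\sigma:=(Nr^2)^{-1/2}\to0$;
- (ii) $r^{-2k}\operatorname{vol}G_N\to0$;
- (iii) the convergence (8) holds with $\mu_N$ and $r_N$ in place of $\mu$ and $r$, for $f=1$ and for every entry $f$ of $\rho(u)uu^H$.

Define
$$V_N(y)=\sigma^2\sum_{i:\ |u_i^Hx_0|\le3r}\rho(u_i)\log\big|u_i^H(y+x_0/r)\big|^2.$$
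The omitted terms are pluriharmonic on $\{\|y\|<2\}$. Hence (7) and (iii) show that $\mathcal LV_N\to D$ there as distributions.

The zero hyperplane of each retained term meets $\{\|y\|\le3\}$, so its $(2k-2)$-dimensional volume inside $\{\|y\|\le4\}$ is bounded below. By (iii) with $f=1$, the number of retained terms is therefore $\mathcal O(Nr^2)=\mathcal O(\sigma^{-2})$. The functions $\log|u^Hy+c|^2$ with $u\in S$ and $|c|\le3$ form a compact subset of $L^1(\{\|y\|<2\})$, and the closed convex hull of this subset is also compact. Thus a subsequence of $V_N$ converges in that space. Its limit $V$ has Levi matrix $D$, so by Weyl's lemma it equals $y^HDy$ plus a smooth pluriharmonic function.

The sub-mean value inequality for $V_N$ on small balls and the continuity of $V$ give $V_N-V\le o(1)$ uniformly on $\{\|y\|\le1\}$. Convergence in $L^1$ gives $\max_{\|y\|\le1/4}(V_N-V)\ge-o(1)$. Consequently, for large $N$, the function
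$$\psi_N(y)=V_N(y)-V(y)-\tau\|y\|^2$$
satisfies the hypotheses of Lemma 5 with gap $\tau/8$ and $L=4\operatorname{tr}(D+\tau I)$. Its contact set $\Gamma_N$ has volume at least some $c>0$ independent of $N$.

*Step 4: a ball in $G_N$ near each contact point.* Let $N$ be large and $y_0\in\Gamma_N$. For $\|y\|<R$, put
$$F(y)=\sigma^{-2}\big[\psi_N(y_0+\sigma y)-\psi_N(y_0)-\sigma\nabla\psi_N(y_0)\cdot y\big]+y^H(D+\tau I)y.$$
The Hermitian quadratic terms cancel, so $F$ is a potential with weights $\rho(u_i)$ and offsets $c_i=u_i^H(y_0+x_0/r)/\sigma$. Moreover, $F(0)=0$ and $F(y)\le y^H\Omega y$. Proposition 1 yields a point $y_1$ with $\|y_1-y_0\|<R\sigma$ and
$$|u_i^H(y_1+x_0/r)|\ge\sigma\sqrt{a(u_i)}$$
for all retained $i$. The omitted indices satisfy this inequality too, since for them the left-hand side is at least $2$. As $r\sigma=N^{-1/2}$, we obtain
$$|u_i^H(x_0+ry_1)|\ge\sqrt{a(u_i)/N}\quad\text{for all }i\in[N].$$

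Because $\kappa'>\kappa$, $B_N\to B\succ0$, and $x_0\ne0$, there is an $\omega>0$ such that for large $N$,
$$\sqrt{a(u)}-\omega\ge\sqrt{\kappa(x^HB_Nx)(u^HB_Nu)}\quad\text{for all }u\in S,\ \|x-x_0\|\le r.$$
Thus the ball of radius $\omega\sigma$ about $y_1$ lies in $\hat G_N=(G_N-x_0)/r$.

We have shown that, for every $y_0\in\Gamma_N$, the set $\hat G_N$ occupies a fraction at least $(\omega/(R+\omega))^{2k}$ of the ball of radius $(R+\omega)\sigma$ about $y_0$. Integrating over $y_0$ and using Fubini's theorem gives
$$r^{-2k}\operatorname{vol}G_N=\operatorname{vol}\hat G_N\ge c\Big(\frac\omega{R+\omega}\Big)^{2k},$$
which contradicts (ii). ∎

We shall use Proposition 2 in the following form.

**Corollary 2.** *For $k,\lambda,\kappa$ as above, there exists $p_1>0$ with the following property. Let $N\ge N_0$, let $g_1,\ldots,g_N\in\mathbb C^k$ have norm at least $1$, and let $\Lambda\succeq\lambda^2I$ have trace at most $1$. If $z$ is uniform on $S$, then*
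$$\Pr\Big[\,|g_l^Hz|^2\ge\frac\kappa N\,z^H\Lambda z\ \text{ for all }l\in[N]\Big]\ge p_1.$$

*Proof.* Apply Proposition 2 with $B=\Lambda^{1/2}$ and $u_l=B^{-1/2}g_l/\|B^{-1/2}g_l\|$. The cone defined by the displayed inequalities contains $B^{-1/2}G$. This set has volume at least $p_0$, since $B\preceq I$, and it lies in the ball of radius $2/\sqrt\lambda$. ∎

### D. Removing the Dependence on Dimension and Rank

Put $W=W^*/\operatorname{tr}W^*$. For $i\in[Q]$, divide $H_i$ by $H_i\bullet W$, which is at least $1/v^*_{\rm MISDR}$. By (1) and $c_\star=1/(2\theta)$, Theorem 1 follows from the next statement.

**Proposition 3.** *For every $0<\kappa_0<2\theta$, there exist $p>0$ and $Q_0$ with the following property. If $Q\ge Q_0$ and $W,H_1,\ldots,H_Q\in\mathbb H^n_+$ satisfy $\operatorname{tr}W=1$ and $H_i\bullet W=1$, then $\xi\sim\mathcal{CN}(0,W)$ satisfies*
$$\xi^HH_i\xi\ge\frac{\kappa_0}Q\|\xi\|^2\quad\text{for all }i\in[Q]\tag{9}$$
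*with probability at least $p$.*

*Proof.* *Rank-one matrices.* Suppose that $H_i=h_ih_i^H$. Choose $\kappa<2\theta$ and $\alpha\in(0,1/2)$ with
$$\frac{(1-\alpha)\kappa}{(1+\alpha)(1+2\alpha)}\ge\kappa_0.$$
Let $Z\in\mathbb C^{n\times k}$ have independent $\mathcal{CN}(0,W/k)$ columns, and let $z$ be independent of $Z$ and uniform on $S$. Then $\sqrt k\,Zz\sim\mathcal{CN}(0,W)$, so it suffices to establish (9) for $Zz$.

Put $d_i=Z^Hh_i$ and $X_i=\|d_i\|^2$. Each $X_i$ is the mean of $k$ independent standard exponential variables. Call user $i$ *weak* if $X_i<1-\alpha$. We claim that $k\ge4$ can be chosen, depending only on $\alpha$, so that for large $Q$ the event
$$\operatorname{tr}(Z^HZ)\le1+\alpha,\qquad81k^2\sum_{i\text{ weak}}X_i^{-1}\le\alpha Q,\qquad\min_iX_i\ge Q^{-1/2}\tag{10}$$
has probability at least $1/2$. This follows from three estimates.

- The trace has mean $1$ and variance at most $1/k$. The first condition therefore fails with probability at most $1/(k\alpha^2)$.
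- We have $\mathbb EX_i^{-2}=k^2/((k-1)(k-2))$. By the Cauchy–Schwarz and Chernoff inequalities, $\mathbb E[X_i^{-1};X_i<1-\alpha]$ decays exponentially in $k$. By Markov's inequality, the second condition fails with probability at most $1/8$ once $k$ is large.
- The third condition fails with probability at most $Q^{-1/2}\,\mathbb EX_1^{-3}$, and this moment is finite.

Fix a $Z$ satisfying (10), and set
$$\Lambda=\frac{Z^HZ+(\alpha/k)I}{1+2\alpha},\qquad N=\lfloor(1+\alpha)Q\rfloor,\qquad s=\sqrt{\kappa/N}.$$
Then $\operatorname{tr}\Lambda\le1$ and $\Lambda\succeq\frac{\alpha}{2k}I$. Write $\Lambda=\sum_{j=1}^kf_jf_j^H$, where $\|f_j\|\le1$, and put $\hat d_i=d_i/\|d_i\|$.

We now form a list of vectors. A user who is not weak contributes $\hat d_i$. A weak user contributes all vectors $2(\hat d_i-cf_j)$, where $j\in[k]$, $c$ belongs to the square grid of spacing $s/2$ in $\mathbb C$, and $|c|\le2s\sqrt{k/X_i}$. There are at most $81k^2/X_i$ such vectors. For large $Q$, the last condition in (10) gives $|c|\le1/2$, so they all have norm at least $1$. By (10), the list has at most $N$ members, and we repeat members to make it have exactly $N$.

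By Corollary 2, with probability at least $p_1$, every listed vector $g$ satisfies $|g^Hz|^2\ge s^2z^H\Lambda z$. Fix such a $z$. We claim that every weak user has $|d_i^Hz|^2\ge s^2z^H\Lambda z$. Suppose not, and choose $j$ with $|f_j^Hz|^2\ge z^H\Lambda z/k$. Then $\hat d_i^Hz/f_j^Hz$ has modulus less than $s\sqrt{k/X_i}$. It therefore lies within $s/(2\sqrt2)$ of $\bar c$ for one of the permitted grid points $c$. The corresponding listed vector $g$ has
$$|g^Hz|^2\le\tfrac12s^2|f_j^Hz|^2<s^2z^H\Lambda z,$$
which is a contradiction.

Consequently, every user, weak or not, satisfies
$$|h_i^HZz|^2=|d_i^Hz|^2\ge(1-\alpha)s^2z^H\Lambda z\ge\frac{\kappa_0}Q\|Zz\|^2.$$
This proves the rank-one case with $p=p_1/2$. None of the constants depends on $n$.

*General matrices.* Choose $\alpha\in(0,1)$ with $\kappa_0/(1-\alpha)<2\theta$. Write $\xi=W^{1/2}g$ with $g\sim\mathcal{CN}(0,I_n)$, and let $C_i=W^{1/2}H_iW^{1/2}$, which has trace $1$.

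Suppose first that $\lambda_{\max}(C_i)\ge1-\alpha$. A corresponding unit eigenvector has the form $W^{1/2}h_i$. Then $h_i^HWh_i=1$ and $\xi^HH_i\xi\ge(1-\alpha)|h_i^H\xi|^2$. Apply the rank-one case with constant $\kappa_0/(1-\alpha)$, adding dummy users to reach a total of $Q$. It shows that all users of this kind satisfy (9) with probability at least a constant $p'>0$.

For any other user, the eigenvalues $\lambda_j$ of $C_i$ satisfy $\sum_{j<l}\lambda_j\lambda_l=(1-\sum_j\lambda_j^2)/2\ge\alpha/2$. Hence, for $q>0$,
$$\Pr[\xi^HH_i\xi\le q]\le e\,\mathbb E\,e^{-g^HC_ig/q}=\frac e{\prod_j(1+\lambda_j/q)}\le\frac{2eq^2}\alpha.$$
Take $q=3Q^{-3/4}$, and note that $\kappa_0<3$ and $\Pr[\|\xi\|^2>Q^{1/4}]\le Q^{-1/4}$. The probability that any of these users violates (9) is at most $18eQ^{-1/2}/\alpha+Q^{-1/4}$. For large $Q$ this is at most $p'/2$, which proves the proposition and Theorem 1. ∎

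The compactness argument in Proposition 2 gives no usable values of $p_\epsilon$ and $Q_\epsilon$. Making them explicit, and finding the order of the $o(Q)$ term in Corollary 1, are natural next questions.
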